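# SOLVABILITY OF NON-CONVEX MIXED VARIATIONAL INEQUALITIES AND EXACT NASH–COURNOT EQUILIBRIA IN LARGE MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Nash–Cournot market with $n$ firms, $d$ commodities and a smooth inverse demand that depends on the average output. The firms have uniformly bounded production sets and arbitrary lower semicontinuous costs. Their unit costs carry independent, identically distributed shocks with a $C^1$ density of finite Fisher information. We prove that an exact pure equilibrium exists with probability tending to one, uniformly over all costs, if and only if the inverse demand is a gradient. In that case the failure probability is $O(n^{-1/4})$. Existence follows from a solvability theorem for mixed variational inequalities with an arbitrary lower semicontinuous function of bounded domain and a randomly shifted operator whose nonconstant part is small and of low rank. The exponent $1/4$ in that theorem is optimal. With the same probability, a relaxed inertial method with global minimization steps converges linearly to the solution for every inertial factor in $[0,1]$.

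**Keywords.** Non-convex mixed variational inequalities, Nash–Cournot equilibrium, inertial extrapolation, smoothed analysis.

## 1. Introduction

Let $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ have effective domain $\mathcal C$, and let $\mathcal F:\mathcal C\to\mathbb R^N$. The associated mixed variational inequality (MVI) is the problem

$$\text{find }\bar x\in\mathcal C:\quad \langle\mathcal F(\bar x),y-\bar x\rangle+h(y)-h(\bar x)\ge0\quad\forall y\in\mathcal C.\tag{1.1}$$

We write $\Omega$ for its solution set. A principal reason for allowing $h$ to be non-convex is the Nash–Cournot model, in which set-up costs, indivisibilities and economies of scale destroy convexity. The set $\Omega$ can then be empty [19]. Existence results under generalized convexity are given in [12].

Grad and Lara [8] and Izuchukwu et al. [13] proposed splitting methods for (1.1) when $h$ is prox-convex in the sense of [9]. Okeke and Bello [23] added relaxation and inertia, and applied their approach to an oligopoly with concave costs. Their second method is the following.

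**Algorithm 1.1.** *For $\theta\in[0,1]$ and $\rho\in(0,\frac12)$, compute*
$$\begin{cases}z^k=u^k+\theta(u^k-u^{k-1}),\\ y^k=\operatorname{Prox}_{h}\big(z^k-\frac1\alpha\mathcal Fz^k\big),\\ u^{k+1}=(1-\rho)u^k+\rho\big(y^k+\frac1\alpha(\mathcal Fz^k-\mathcal Fy^k)\big).\end{cases}$$

These works assume that $\Omega\ne\emptyset$. They leave open when an oligopoly with non-convex costs has an equilibrium at all.

For one commodity, Novshek [20] proved existence without convex costs under a condition on marginal revenue; see also [14]. An affine demand with a symmetric matrix gives a potential game [17, 25], but a nonlinear demand in general does not. For large economies with several commodities, Novshek and Sonnenschein [21] and Mas-Colell [16] allowed mixed strategies. Pure strategies are studied in [22] under structural conditions on the limit economy.

General results on large non-convex games give approximate pure equilibria [2, 15]. Carmona and Podczeck [5] obtain exact ones generically in a model with differentiable payoffs. For weighted congestion games, which are a special case of our model, only affine or exponential continuous latencies guarantee a pure equilibrium in every instance [10]. For price-taking agents, Hübner [11] bounds the probability of equilibrium from below in terms of the number of convex agents.

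In this paper we adopt the viewpoint of smoothed analysis [26]: the costs are arbitrary, but their linear parts carry independent noise with $C^1$ densities and Fisher information at most $\sigma^{-2}$. Outputs lie in the unit ball, and the inverse demand has a Lipschitz second derivative. We prove the following.

1. If the inverse demand is a gradient, as it is for a quasi-linear representative consumer, an exact pure equilibrium exists with probability $1-O(n^{-1/4})$. Neither convex costs nor a monotone demand is needed. For fixed $d$, this equilibrium can be located to within $\eta$ in time polynomial in $n$ and $1/\eta$, given an oracle that minimizes one firm's cost over a cube (Theorem 4.3).
2. If the inverse demand is not a gradient, then for every admissible common law of the shocks there are concave costs on segments for which the probability of nonexistence stays bounded away from zero (Theorem 5.1).
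3. The first result rests on a solvability and convergence theorem for (1.1) with a small low-rank coupling and no generalized convexity (Theorem 3.5). Its failure bound has the optimal order in $n$ and in the size of the coupling (Theorem 3.6).

The proof combines three ideas that have precedents. Symmetric interactions give a potential in the continuum limit [24], and games near a potential game have approximate equilibria [4]. We correct the limiting potential so that the remaining first-order error is *the same vector for every firm*. Random linear terms isolate minimizers [3, 18] and generically produce quadratic growth [6], and we use a quantitative form of this. Finally, we handle a discontinuous fixed point problem by Lipschitz extension from a large set, as in Lipschitz truncation [1].

## 2. Preliminaries

We work in $\mathbb R^N=(\mathbb R^d)^n$. The Euclidean norm of $\mathbb R^d$ is $|\cdot|$, its closed unit ball is $\mathbb B$, and its standard basis is $e_1,\dots,e_d$. The standard basis of $\mathbb R^N$ is $(e_{ij})_{i\le n,\,j\le d}$. For $x=(x_1,\dots,x_n)\in\mathbb R^N$ and $t\in\mathbb R^d$, put

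$$m(x):=\frac1n\sum_{i}x_i,\qquad \|x\|_{\rm av}:=\frac1n\sum_{i}|x_i|,\qquad Et:=\Big(\frac tn,\dots,\frac tn\Big).$$

Thus $\langle Et,x\rangle=\langle t,m(x)\rangle$ and $|m(x)|\le\|x\|_{\rm av}$.

**Definition 2.1.** A random vector $\xi=(\xi_1,\dots,\xi_n)$ is a *$\sigma$-noise* if the $\xi_i$ are independent and have $C^1$ densities $f_i$ on $\mathbb R^d$ with
$$\int_{\{f_i>0\}}\frac{(\partial_jf_i)^2}{f_i}\le\frac1{\sigma^2}\qquad\text{for all }i,j.$$

Gaussian vectors with covariance $\sigma^2I$ and arbitrary means are examples. Compactly supported densities are also allowed.

Let $f$ be the joint density. Its gradient vanishes wherever $f$ does. For fixed $j$, the variables $(\partial_jf_i/f_i)(\xi_i)$ are independent and centred, with variance at most $\sigma^{-2}$. The Cauchy–Schwarz inequality therefore gives

$$\|\partial_{e_{ij}}f\|_{L^1}\le\frac1\sigma,\qquad \|\partial_{Ee_j}f\|_{L^1}\le\frac1{\sigma\sqrt n},\tag{2.1}$$

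where $\partial_wf=\langle\nabla f,w\rangle$.

We use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. We also use the change of variables formula for bi-Lipschitz maps. Both can be found in [7].

**Lemma 2.2.** *Let $Y$ be the average of finitely many random variables $Y_l\ge0$ satisfying $\mathbb P(Y_l>s)\le A/s^2$ for all $s>0$. Then $\mathbb P(Y>s)\le4A/s^2$.*

*Proof.* Let $p=\mathbb P(Y>s)$. For each $l$,
$$\mathbb E[Y_l\mathbf 1_{\{Y>s\}}]\le\int_0^\infty\min\{p,A/r^2\}\,dr=2\sqrt{Ap}.$$
Averaging gives $sp\le2\sqrt{Ap}$. □

Let $h$ be proper and lower semicontinuous with bounded domain. Its conjugate $h^*(\zeta)=\max_x\{\langle\zeta,x\rangle-h(x)\}$ is finite and convex, and the maximum is attained. Define

$$\Delta_\zeta(x):=h(x)-\langle\zeta,x\rangle+h^*(\zeta)\ge0,$$
$$\kappa_w(\zeta):=\sup_{s>0}\frac{h^*(\zeta+sw)+h^*(\zeta-sw)-2h^*(\zeta)}{s^2}\in[0,+\infty].$$

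The function $\kappa_w$ is lower semicontinuous.

**Lemma 2.3.** *Let $w\neq0$ satisfy $|\langle w,x\rangle|\le1$ on $\operatorname{dom}h$.*

(a) *If $\kappa_w(\zeta)<\infty$ and $\Delta_\zeta(\bar x)=0$, then $\langle w,x-\bar x\rangle^2\le4\kappa_w(\zeta)\Delta_\zeta(x)$ for all $x\in\operatorname{dom}h$.*

(b) *If $\xi$ has a $C^1$ density $f$, then $\mathbb P(\kappa_w(\xi)>\lambda)\le4\|\partial_wf\|_{L^1}/\lambda$ for all $\lambda>0$.*

*Proof.* (a) For every real $s$,
$$h^*(\zeta+sw)\ge h^*(\zeta)-\Delta_\zeta(x)+s\langle w,x\rangle,\qquad h^*(\zeta-sw)\ge h^*(\zeta)-s\langle w,\bar x\rangle.$$
Adding gives $\kappa_w(\zeta)s^2-s\langle w,x-\bar x\rangle+\Delta_\zeta(x)\ge0$ for all $s$, which proves (a).

(b) Fix $\zeta_0\perp w$. The function $\psi(r)=h^*(\zeta_0+rw)$ is convex and $1$-Lipschitz, so $\nu=\psi''$ is a measure of mass at most $2$. Moreover,
$$\psi(r+s)+\psi(r-s)-2\psi(r)=\int(s-|u-r|)_+\,d\nu(u)\le s\,\nu\big((r-s,r+s)\big).$$
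Hence each point of the open set $O=\{r:\kappa_w(\zeta_0+rw)>\lambda\}$ lies in an open interval $I$ of length less than $2\nu(I)/\lambda$. A compact subset of $O$ is covered by finitely many such intervals, with no point in more than two of them. Thus $O$ has measure at most $8/\lambda$.

For almost every $\zeta_0$, the function $r\mapsto f(\zeta_0+rw)$ is integrable, and then its supremum is at most $\frac12\int|\partial_wf(\zeta_0+rw)|\,dr$. Consequently
$$\int_Of(\zeta_0+rw)\,dr\le\frac4\lambda\int_{\mathbb R}|\partial_wf(\zeta_0+rw)|\,dr.$$
Integration over $\zeta_0$ proves (b). □

## 3. Proposed Method

We study (1.1) under the following conditions.

**Assumption 3.1.**

(A1) *$h$ is proper and lower semicontinuous, and $\mathcal C=\operatorname{dom}h\subseteq\mathbb B^n$.*

(A2) *$\mathcal F(x)=Eb(x)-\xi$, where $b:\mathcal C\to\mathbb R^d$ satisfies, for some $\beta>0$,*
$$|b(x)|\le\beta,\qquad|b(x)-b(y)|\le\beta\|x-y\|_{\rm av}.$$

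(A3) *$\xi$ is a $\sigma$-noise, while $h$ and $b$ are deterministic.*

The function $h$ need not be separable, and $\mathcal F$ need not be monotone. The next method keeps the extrapolation and relaxation of Algorithm 1.1 but applies them in $\mathbb R^d$.

**Algorithm 3.2.** *Relaxed Inertial Best-Response Method*

(1) *Choose $\theta\in[0,1]$, $\rho\in(0,1]$ and $\varepsilon\ge0$. Set $u^0=u^1=0\in\mathbb R^d$ and $k=1$.*

(2) *Compute*
$$\begin{cases}z^k=u^k+\theta(u^k-u^{k-1}),\\ y^k\in\varepsilon\text{-}\arg\min_y\{h(y)+\langle Ez^k-\xi,y\rangle\},\\ u^{k+1}=(1-\rho)u^k+\rho\,b(y^k).\end{cases}\tag{3.1}$$

(3) *Increase $k$ by one and return to Step 2.*

Here $\varepsilon$-$\arg\min$ is the set of points whose value is within $\varepsilon$ of the minimum. For the analysis, put

$$K_0:=2\sum_{j}\sqrt{\kappa_{Ee_j}},\qquad K_1:=\frac2n\sum_{i,j}\sqrt{\kappa_{e_{ij}}},\qquad \lambda_0:=\frac{n^{-1/8}}{\sqrt{4d\beta}},\qquad\lambda_1:=\frac{n^{1/8}}{\sqrt{4d\beta}},$$

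and define the closed set
$$\mathcal G:=\{\zeta\in\mathbb R^N:K_0(\zeta)\le\lambda_0,\ K_1(\zeta)\le\lambda_1\}.$$

**Lemma 3.3.** *Let Assumption 3.1 hold. Then*
$$\mathbb P(\xi\notin\mathcal G)\le\frac{512\,d^3\beta}{\sigma n^{1/4}}.\tag{3.2}$$
*For $\zeta\in\mathcal G$, the function $h-\langle\zeta,\cdot\rangle$ has a unique minimizer $X(\zeta)$. For every $t\in\mathbb R^d$, every $\varepsilon$-minimizer $x$ of $h-\langle\zeta+Et,\cdot\rangle$ satisfies*
$$\|x-X(\zeta)\|_{\rm av}\le\lambda_1\sqrt\varepsilon+\frac{|t|}{4d\beta}.\tag{3.3}$$

*Proof.* By (A1), Lemma 2.3 applies to the directions $Ee_j$ and $e_{ij}$. Each of $K_0$ and $K_1$ is $2d$ times an average of functions $\sqrt{\kappa_w}$. Lemma 2.3(b), (2.1) and Lemma 2.2 give
$$\mathbb P(K_0(\xi)>\lambda_0)\le\frac{64d^2}{\sigma\sqrt n\,\lambda_0^2},\qquad\mathbb P(K_1(\xi)>\lambda_1)\le\frac{64d^2}{\sigma\lambda_1^2}.$$
Both bounds equal $256d^3\beta/(\sigma n^{1/4})$, which proves (3.2).

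Let $\zeta\in\mathcal G$ and $\Delta_\zeta(\bar x)=0$. Summing Lemma 2.3(a) over the directions, we obtain for all $x\in\mathcal C$
$$|m(x)-m(\bar x)|\le\lambda_0\sqrt{\Delta_\zeta(x)},\qquad\|x-\bar x\|_{\rm av}\le\lambda_1\sqrt{\Delta_\zeta(x)}.\tag{3.4}$$
In particular, $\bar x$ is the only minimizer. For $x$ as in the statement, comparison with $\bar x$ gives
$$\Delta_\zeta(x)\le\varepsilon+\langle t,m(x)-m(\bar x)\rangle\le\varepsilon+\lambda_0|t|\sqrt{\Delta_\zeta(x)}.$$
Hence $\sqrt{\Delta_\zeta(x)}\le\sqrt\varepsilon+\lambda_0|t|$. Now (3.3) follows from (3.4) and $\lambda_0\lambda_1=1/(4d\beta)$. □

We need (3.3) at a point $\zeta$ that depends on the unknown solution. The next lemma supplies such a point. Define
$$\Psi(\zeta):=\zeta+Eb(X(\zeta)),\qquad\zeta\in\mathcal G.$$

**Lemma 3.4.** *Under Assumption 3.1,*
$$\mathbb P\big(\xi\notin\Psi(\mathcal G)\big)\le\frac{700\,d^3\beta}{\sigma n^{1/4}}.$$

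*Proof.* The map $X$ is bounded and has closed graph, so it is continuous on $\mathcal G$. Thus $\Psi(\mathcal G)$ is a countable union of compact sets and is measurable.

Fix $\zeta_0$ orthogonal to the range of $E$, and put
$$A=\{t\in\mathbb R^d:\zeta_0+Et\in\mathcal G\},\qquad F(t)=f(\zeta_0+Et).$$
By (3.3) with $\varepsilon=0$ and (A2), the map $g(t)=b(X(\zeta_0+Et))$ is $\frac1{4d}$-Lipschitz on $A$. Extend it to $\mathbb R^d$ by Kirszbraun's theorem and compose with the projection onto $\beta\mathbb B$. If $A$ is empty, take $g=0$. We obtain a $\frac1{4d}$-Lipschitz extension with $|g|\le\beta$.

For $s\in[0,1]$, the map $\Lambda_s=\mathrm{id}+sg$ is a bi-Lipschitz bijection of $\mathbb R^d$, by the contraction principle. Its Jacobian determinant lies almost everywhere in
$$\Big[\big(1-\tfrac1{4d}\big)^d,\big(1+\tfrac1{4d}\big)^d\Big]\subseteq\big[\tfrac34,\tfrac43\big].$$
Since $\Psi(\zeta_0+Et)=\zeta_0+E\Lambda_1(t)$ for $t\in A$, a point $\zeta_0+Et$ outside $\Psi(\mathcal G)$ must have $t\in\Lambda_1(A^c)$. Changing variables twice gives
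$$\begin{aligned}\int_{\Lambda_1(A^c)}F&\le\frac43\int_{A^c}F\circ\Lambda_1\\&\le\frac43\int_{A^c}F+\frac{4\beta}3\int_0^1\!\!\int_{\mathbb R^d}|\nabla F(\Lambda_s(t))|\,dt\,ds\\&\le\frac43\int_{A^c}F+\frac{16\beta}9\int_{\mathbb R^d}|\nabla F|.\end{aligned}$$
The last expression does not involve the chosen extension. Integrating over $\zeta_0$ and using (2.1), we get
$$\mathbb P\big(\xi\notin\Psi(\mathcal G)\big)\le\frac43\,\mathbb P(\xi\notin\mathcal G)+\frac{16\,d\beta}{9\sigma\sqrt n}.$$
The result follows from (3.2). □

We can now prove solvability and convergence together.

**Theorem 3.5.** *Let Assumption 3.1 hold. With probability at least $1-700\,d^3\beta/(\sigma n^{1/4})$, MVI (1.1) has exactly one solution $\bar x$, and every run of Algorithm 3.2 satisfies*
$$\|y^k-\bar x\|_{\rm av}\le\Big(1-\frac\rho4\Big)^{k/2}+2n^{1/8}\sqrt{\frac{\varepsilon}{d\beta}}\qquad\forall k\ge1.\tag{3.5}$$

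*Proof.* By Lemma 3.4 we may suppose that $\xi=\Psi(\zeta)$ with $\zeta\in\mathcal G$. Put $\bar x=X(\zeta)$ and $\bar u=b(\bar x)$. Then $\mathcal F(\bar x)=-\zeta$. Since $\bar x$ minimizes $h-\langle\zeta,\cdot\rangle$, it solves (1.1).

Any solution $x$ minimizes $h-\langle\zeta+E(\bar u-b(x)),\cdot\rangle$. By (3.3) and (A2), $\|x-\bar x\|_{\rm av}\le\frac14\|x-\bar x\|_{\rm av}$, so $x=\bar x$.

Let $\delta_k=|u^k-\bar u|$. Then $|z^k-\bar u|\le3\max\{\delta_k,\delta_{k-1}\}$. Applying (3.3) with $t=\bar u-z^k$ gives
$$\|y^k-\bar x\|_{\rm av}\le\lambda_1\sqrt\varepsilon+\frac3{4\beta}\max\{\delta_k,\delta_{k-1}\}.\tag{3.6}$$
With $q=(1-\rho/4)^{1/2}$, it follows from (3.1) and (A2) that
$$\delta_{k+1}\le q^2\max\{\delta_k,\delta_{k-1}\}+\rho\beta\lambda_1\sqrt\varepsilon.$$
As $\delta_0,\delta_1\le\beta$, induction yields $\delta_k\le\beta q^{k-1}+4\beta\lambda_1\sqrt\varepsilon$ for $k\ge0$. Substituting this in (3.6) and using $q^2\ge\frac34$ proves (3.5). □

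The order $\beta n^{-1/4}$ cannot be improved.

**Theorem 3.6.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $d=1$, $n\ge n_0$ and $0<\beta\le n^{1/4}$, and let $\xi$ be standard Gaussian. Then some $h$ and $b$ satisfying Assumption 3.1 have $\mathbb P(\Omega=\emptyset)\ge c\beta n^{-1/4}$.*

*Proof.* We choose $h$ and $b$ at random, independently of $\xi$. By Fubini's theorem it suffices to bound the joint probability.

Let $l=\lfloor n/4\rfloor$ and $n'=n-2l$. The Gilbert–Varshamov bound gives a set $\mathcal W\subseteq\{-1,1\}^l$ with at least $e^{l/8}$ elements, any two of which differ in at least $l/4$ places. The domain of $h$ consists of the points
$$x(w,s)=(w,-w,\underbrace{s,\dots,s}_{n'}),\qquad w\in\mathcal W,\quad s\in n^{-1/4}\mathbb Z\cap[-1,1].$$
Take independent standard Gumbel variables $\gamma_{w,s}$ and independent uniform signs $\chi_w$, and set
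$$h(x(w,s))=\sqrt n\,s^2-64\gamma_{w,s},\qquad b(x(w,s))=\beta\chi_w/10.$$
Points with different $w$ are at $\|\cdot\|_{\rm av}$-distance at least $l/n\ge1/5$, so (A2) holds.

Put $\xi'_i=\xi_i-\xi_{l+i}$ for $i\le l$, and $S=\sum_{i>2l}\xi_i$. For large $n$, with probability at least $\frac12$ we have $\sum_i|\xi'_i|\le2l$ and $|S|\le\sqrt n$. Fix such a $\xi$. Minimizing $h+\langle Et-\xi,\cdot\rangle$ amounts to maximizing
$$\langle\xi',w\rangle+64\gamma_{w,s}+sS-\sqrt n\,s^2-\frac{n'}n\,ts.\tag{3.7}$$

Recall that for real $a_w$ and independent standard Gumbel $\gamma_w$, the variable $\max_w(a_w+\gamma_w)-\log\sum_we^{a_w}$ is standard Gumbel. It is independent of the maximizer, whose law is proportional to $e^{a_w}$. Hence the maximizers $w(s)$ of (3.7) for fixed $s$ are independent, identically distributed, and independent of the maximal values. Each atom of their law has mass at most $e^{4l/64-l/8}\le\frac12$.

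For $t=\pm\beta/10$, let $(w(s_\pm),s_\pm)$ be the almost surely unique maximizer of (3.7). By the same fact, $j=n^{1/4}s_\pm$ has a law $\nu_\pm$ proportional to
$$\exp\big((jSn^{-1/4}-j^2\mp\eta j)/64\big),\qquad |j|\le n^{1/4},\qquad\eta:=\frac{\beta n'}{10\,n^{5/4}}\le\frac1{10}.$$
Let $j_0=\lfloor Sn^{-1/4}/2\rfloor$. Both of these discrete Gaussian laws give mass at least an absolute constant to $j_0$ and to $j_0+1$. The two values of $\log(\nu_\pm(j_0+1)/\nu_\pm(j_0))$ differ by $\eta/32$. Therefore the total variation distance between $\nu_+$ and $\nu_-$ is at least $c_1\eta$, with $c_1>0$ absolute.

Thus $s_+\ne s_-$ with probability at least $c_1\eta$, and $w(s_+)\ne w(s_-)$ with probability at least $c_1\eta/2$. Given the latter event, $\chi_{w(s_+)}=-1$ and $\chi_{w(s_-)}=1$ with probability $\frac14$. A solution $x$ must maximize (3.7) for $t=b(x)$, so in this case there is none. Since $n'\ge n/2$, the theorem follows. □

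**Remark 3.7.** A proximal step can stop at a non-solution, which is why (3.1) uses a global step. Take $\mathcal C=[0,2]$, $h(x)=-x^2-x$, $\mathcal F\equiv7/2$ and $\alpha=1$. These data satisfy Assumption 3.1 of [23], and $\Omega=\{0\}$. However, $\operatorname{Prox}_h(-3/2)=\{2\}$, so Algorithm 1.1 started at $u^0=u^1=2$ never moves. The proof in [23] applies the prox-convexity inequality at points that may lie outside $\mathcal C$, where it is not assumed. We do not use the convergence theorems of that paper.

## 4. Application in Oligopolistic Equilibrium

There are $n$ firms and $d$ commodities. Firm $i$ chooses a net output $x_i\in\mathbb R^d$ at cost $\varphi_i(x_i)-\langle\xi_i,x_i\rangle$. The price vector is $-G(m(x))$, so demand grows with the number of firms. The loss, or negative profit, of firm $i$ is

$$U_i(x):=\varphi_i(x_i)-\langle\xi_i,x_i\rangle+\langle G(m(x)),x_i\rangle.\tag{4.1}$$

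The shocks are drawn before play and are known to all firms. An *equilibrium* is a point $x\in\prod_i\operatorname{dom}\varphi_i$ such that, for each $i$, $U_i(x)\le U_i(y)$ whenever the feasible point $y$ differs from $x$ only in block $i$.

**Assumption 4.1.**

(B1) *$D\subseteq\mathbb B$ is compact and convex with nonempty interior. Each $\varphi_i$ is proper and lower semicontinuous, with $\operatorname{dom}\varphi_i\subseteq D$.*

(B2) *$G$ is of class $C^2$ near $D$. On $D$, its second derivative $G''$ has operator norm at most $L>0$ and is $L$-Lipschitz.*

(B3) *$\xi$ is a $\sigma$-noise.*

We call the demand *integrable* if the Jacobian $G'(m)$ is symmetric for every $m\in D$. Equivalently, $G=\nabla\Gamma$ on $D$ for some function $\Gamma$. In that case define, on $D^n$,

$$Q(x):=\frac1{2n}\sum_l\langle G'(m(x))x_l,x_l\rangle,\qquad R(x):=\frac1{2n}\sum_lG''(m(x))[x_l,x_l],$$

$$h(x):=\sum_l\varphi_l(x_l)+n\Gamma(m(x))+Q(x)-\frac{3L}4|m(x)|^2,\qquad b(x):=\frac{3L}2m(x)-R(x).\tag{4.2}$$

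Set $h=+\infty$ outside $D^n$.

**Lemma 4.2.** *Let Assumption 4.1 hold and let the demand be integrable. Then the data (4.2) satisfy Assumption 3.1 with $\beta=3L$, and every solution of the corresponding MVI (1.1) is an equilibrium.*

*Proof.* Condition (A1) is clear. We have $|R|\le L/2$ and
$$|R(x)-R(y)|\le\frac L2|m(x)-m(y)|+L\|x-y\|_{\rm av}\le\frac{3L}2\|x-y\|_{\rm av}.\tag{4.3}$$
Hence $|b|\le2L$, and (A2) holds with $\beta=3L$.

Let $W=n\,\Gamma\circ m+Q$. The matrix $G'$ and the trilinear form $\langle G''[\cdot,\cdot],\cdot\rangle$ are symmetric on $D$. Therefore
$$\nabla_{x_i}\langle G(m(x)),x_i\rangle=G(m(x))+\frac1nG'(m(x))x_i=\nabla_{x_i}W(x)-\frac1nR(x).\tag{4.4}$$
The last term does not depend on $i$.

Let $x,y\in\operatorname{dom}h$ differ only in block $i$, and put $v=m(y)-m(x)$. Then $\|y-x\|_{\rm av}=|v|$. Write $H=\sum_l\varphi_l+W-\langle\xi,\cdot\rangle$. Integrating (4.4) along the segment from $x$ to $y$ and using (4.3), we obtain
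$$\begin{aligned}U_i(y)-U_i(x)&=H(y)-H(x)-\int_0^1\langle R(x+s(y-x)),v\rangle\,ds\\&\ge H(y)-H(x)-\langle R(x),v\rangle-\frac{3L}4|v|^2.\end{aligned}$$
Since $|v|^2=|m(y)|^2-|m(x)|^2-2\langle m(x),v\rangle$, the last expression equals
$$h(y)-h(x)+\langle Eb(x)-\xi,y-x\rangle.$$
This is nonnegative when $x$ solves (1.1). □

For integrable demand, the total surplus is
$$\mathcal S(x):=-n\Gamma(m(x))-\sum_i\big(\varphi_i(x_i)-\langle\xi_i,x_i\rangle\big).$$
In part (b) below, each of the following counts as one operation: an arithmetic step on real numbers, an evaluation of $\Gamma$, $G'$ or $G''$, a projection onto $D$, and the minimization of one function $\varphi_i-\langle\xi_i,\cdot\rangle$ over a closed cube of $\mathbb R^d$.

**Theorem 4.3.** *Let Assumption 4.1 hold and let the demand be integrable. With probability at least*
$$1-\frac{2100\,d^3L}{\sigma\,n^{1/4}},$$
*the market has an equilibrium $\bar x$ with the following properties.*

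(a) *$\mathcal S(\bar x)\ge\max\mathcal S-\max_D\|G'\|-5L$.*

(b) *For fixed $d$, $D$, $G$ and $L$, and any $\eta\in(0,1)$, Algorithm 3.2 can be implemented to return a feasible $y$ with $\max_i|y_i-\bar x_i|\le\eta$ in a number of operations polynomial in $n$ and $1/\eta$.*

*Proof.* Existence follows from Lemma 4.2 and Theorem 3.5.

(a) For feasible $y$, inequality (1.1) gives
$$\mathcal S(y)-\mathcal S(\bar x)\le Q(y)-Q(\bar x)+\frac{3L}4+2|b(\bar x)|\le\max_D\|G'\|+5L.$$

(b) Take $\rho=1$ and $\varepsilon=d\beta\eta^2/(16n^{9/4})$. By (3.5), $O(\log(2n/\eta))$ iterations give $\|y^k-\bar x\|_{\rm av}\le\eta/n$, which suffices. It remains to implement the minimization in (3.1).

Its objective has the form
$$\sum_i\big(\varphi_i(y_i)-\langle\xi_i,y_i\rangle\big)+V(y),$$
where $V$ depends on $y$ only through $\sum_iy_i$ and $\sum_iy_iy_i^T$. Extend $\Gamma$ and $G'$ outside $D$ by composing them with the projection onto $D$. Since $|z^k|\le3\beta$, the function $V$ is $C$-Lipschitz in each block on $(2\mathbb B)^n$, with $C$ independent of $n$ and $k$.

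Cover $D$ by closed cubes of side $s\le1/\sqrt d$ centred at points of $s\mathbb Z^d$. For each firm and each cube that meets its production set, minimize that firm's cost over the cube. Choose one cube per firm, with centres $g_1,\dots,g_n$, so as to minimize the sum of these minimal costs plus $V(g_1,\dots,g_n)$.

This choice can be made by dynamic programming over the partial sums of $(g_i,g_ig_i^T)$. These lie in $s\mathbb Z^d\times s^2\mathbb Z^{d\times d}$ and take polynomially many values in $n/s$. The cost minimizers in the chosen cubes form a $Cns\sqrt d$-minimizer of the original objective. It therefore suffices to take $s=\min\{1,\varepsilon/(Cn)\}/\sqrt d$. □

If distinct points of each production set are more than $\eta$ apart, the point returned in (b) is the equilibrium itself. The next example shows that the exceptional event cannot be removed, however large $n$ is.

**Example 4.4.** Let $d=2$, $n\ge2$ and $\Gamma(m)=\frac12|m|^2+\frac14m_1^2m_2$, which is strongly convex on $\mathbb B$. Firm 1 chooses $(s,0)$ with $s\in\{0,1\}$. Firm 2 chooses $(-\frac12,u)$ with $u\in\{0,\frac12\}$. The other firms produce $0$, and each $\varphi_i$ vanishes on its domain. Raising $s$, respectively $u$, changes the loss of that firm by
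$$\frac1{2n}+\frac u{4n^2}-\xi_{11},\qquad\text{respectively}\qquad\frac1{4n}+\frac1{32n^2}-\frac{s-\frac12}{8n^2}-\frac{\xi_{22}}2.$$
For a nonempty open set of shocks, firm 1 strictly prefers $s=1$ when $u=0$ and $s=0$ otherwise, while firm 2 strictly prefers $u=\frac12$ when $s=1$ and $u=0$ otherwise. For these shocks there is no equilibrium.

**Corollary 4.5.** *Fix $d$ resources with latencies $\ell_1,\dots,\ell_d$ that have Lipschitz second derivatives near $[0,1]$. Player $i$ has a weight $w_i\in(0,1]$ and an arbitrary nonempty family of admissible sets of resources. On choosing $A_i$, the player pays*
$$\sum_{j\in A_i}\Big(\ell_j\Big(\frac1n\sum_{l:\,j\in A_l}w_l\Big)-\xi_{ij}\Big),$$
*where $\xi$ is a $\sigma$-noise. This weighted congestion game has a pure Nash equilibrium with probability at least $1-C/(\sigma n^{1/4})$, where $C$ depends only on $d$ and the latencies.*

*Proof.* Put $x_i=w_i\mathbf 1_{A_i}/\sqrt d$, $D=[0,1/\sqrt d]^d$ and $G_j(m)=\ell_j(\sqrt d\,m_j)$. Let $\varphi_i$ be the indicator function of the admissible vectors $x_i$. Then (4.1) is $w_i/\sqrt d$ times the payment of player $i$, and $G'$ is diagonal. Apply Theorem 4.3. □

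## 5. Non-integrable Demand

Any asymmetry of $G'$, however small, destroys the conclusion of Theorem 4.3.

**Theorem 5.1.** *Let $D$ and $G$ be as in Assumption 4.1, and suppose that the demand is not integrable. Let the $\xi_i$ be independent, with a fixed common density as in Definition 2.1. Then there are two smooth concave cost functions on segments of $D$ such that, when the firms are divided as equally as possible between them,*
$$\liminf_{n\to\infty}\mathbb P(\text{there is no equilibrium})>0.$$

*Proof.* **Step 1: the market.** Choose an interior point $m_0$ of $D$ at which $B=G'(m_0)$ is not symmetric. Take a plane on which the skew part of the form $\langle B\cdot,\cdot\rangle$ is nonzero, and diagonalize the symmetric part on that plane. This gives orthonormal vectors $v_1,v_2$ with
$$\langle Bv_2,v_1\rangle=-\langle Bv_1,v_2\rangle=:2\gamma>0.$$

Divide the firms into classes $a=1,2$ of sizes $n_a=n/2+O(1)$. For a firm $i$ of class $a$, put $\tau_i=\langle\xi_i,v_a\rangle$. Its density $p_a$ lies in $W^{1,1}(\mathbb R)$, so it has a bounded continuous version. Fix $r_a$ with $p_a(r_a)>0$, and let $\pi_a=\mathbb P(\tau_i>r_a)\in(0,1)$.

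For a small $\delta>0$, independent of $n$, put
$$c_a=r_a-\big\langle G\big(m_0+\tfrac\delta2(\pi_1v_1+\pi_2v_2)\big),v_a\big\rangle.$$
A firm of class $a$ can produce $m_0+s\delta v_a$, $s\in[0,1]$, and its function $\varphi_i$ has the value $\delta c_as+s(1-s)$ there. The second derivative in $s$ of the last term in (4.1) is $O(1/n)$. For large $n$ the loss is therefore strictly concave in $s$, and every best reply has $s\in\{0,1\}$. Call the firm *active* if $s=1$.

Suppose that, among the other firms, $k_1$ of class 1 and $k_2$ of class 2 are active. Let $k=(k_1,k_2)$ and $\mu=m_0+\delta(k_1v_1+k_2v_2)/n$. Becoming active changes the loss of firm $i$ by $\delta(g_a(k)-\tau_i)$, where
$$g_a(k)=c_a+\big\langle G\big(\mu+\tfrac\delta nv_a\big),v_a\big\rangle+\frac1n\int_0^1\big\langle G'\big(\mu+\tfrac{s\delta}nv_a\big)v_a,m_0\big\rangle\,ds.$$
By (B2),
$$\Big|\frac n\delta\,\frac{\partial g_a}{\partial k_{a'}}-\langle Bv_{a'},v_a\rangle\Big|\le L\Big(2\delta+\frac1n\Big).$$
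Put $\omega=(\|B\|+1)\delta/n$. For small $\delta$ and large $n$, it follows that
$$|g_a(k)-g_a(k')|\le\omega\big(|k_1-k_1'|+|k_2-k_2'|\big),\tag{5.1}$$
$$g_1(k_1,k_2+1)-g_1(k)\ge\frac{\gamma\delta}n,\qquad g_2(k)-g_2(k_1+1,k_2)\ge\frac{\gamma\delta}n.\tag{5.2}$$

Let $i$ be of class 1 and $j$ of class 2. Let $A$ be a set of other firms, with class counts $k$. Write $a(l)$ for the class of firm $l$. Define the event $\mathcal E(i,j,A)$ by three conditions:

(E1) $g_1(k)<\tau_i<g_1(k_1,k_2+1)$ and $g_2(k_1+1,k_2)<\tau_j<g_2(k)$.

(E2) For $l\notin\{i,j\}$, we have $l\in A$ if and only if $\tau_l>g_{a(l)}(k)$.

(E3) For every integer $r\ge1$, fewer than $r$ firms $l\notin\{i,j\}$ satisfy $|\tau_l-g_{a(l)}(k)|\le4\omega r$.

**Step 2: there is no equilibrium on $\mathcal E(i,j,A)$.** Suppose that $A'$ is the active set of an equilibrium. Let $r$ be the number of firms outside $\{i,j\}$ that lie in $A\triangle A'$. For each such firm $l$, the class counts of $A'\setminus\{l\}$ differ from $k$ by at most $r+2$ in total. Optimality of its choice, (E2) and (5.1) give
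$$|\tau_l-g_{a(l)}(k)|\le\omega(r+2).$$
By (E3), $r=0$. Then (E1) says that $i$ is active exactly when $j$ is not, while $j$ is active exactly when $i$ is. This is impossible.

**Step 3: the events are disjoint.** Suppose that $\mathcal E(i,j,A)$ and $\mathcal E(i',j',A')$ both occur, and let $k'$ be the class counts of $A'$. Let $r$ be the number of firms outside $\{i,j\}$ that lie in $(A\triangle A')\cup\{i',j'\}$. Then $k$ and $k'$ differ by at most $r+2$ in total.

For each of these $r$ firms $l$, either $\tau_l$ lies between $g_{a(l)}(k)$ and $g_{a(l)}(k')$, or $l\in\{i',j'\}$ and $|\tau_l-g_{a(l)}(k')|\le\omega$. In both cases $|\tau_l-g_{a(l)}(k)|\le\omega(r+3)$. By (E3), $r=0$, and hence $(i,j,A)=(i',j',A')$.

**Step 4: their total probability.** In this step $c$ denotes positive constants independent of $n$. Fix $i$, $j$ and a vector $k$ with $|k_a-n_a\pi_a|\le\sqrt n$ for $a=1,2$. Then $g_a(k)=r_a+O(n^{-1/2})$.

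By (5.2) and the continuity of $p_a$, condition (E1) has probability at least $c/n^2$. It is independent of the other firms.

The probability that (E2) holds for some $A$ with counts $k$ is a product of two binomial probabilities. Their success parameters are $\pi_a+O(n^{-1/2})$, and $k_a$ is within $O(\sqrt n)$ of the corresponding mean. By Stirling's formula, the product is at least $c/n$.

Given (E2) for a fixed $A$, the remaining $\tau_l$ are independent. For large $n$ their conditional densities are bounded by
$$C_0:=2\max_a\frac{\sup p_a}{\min\{\pi_a,1-\pi_a\}},$$
which does not depend on $\delta$. The conditional probability that (E3) fails is thus at most
$$\sum_{r\ge1}\binom nr(8C_0\omega r)^r\le\sum_{r\ge1}\big(8eC_0(\|B\|+1)\delta\big)^r.$$
Fix $\delta$ so small that this is at most $\frac12$.

There are $n_1n_2$ pairs $(i,j)$ and at least $n$ admissible vectors $k$. By Steps 2 and 3,
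$$\mathbb P(\text{there is no equilibrium})\ge n_1n_2\cdot n\cdot\frac c{n^2}\cdot\frac cn\cdot\frac12,$$
which is bounded away from zero. □

Theorems 4.3 and 5.1 together give the characterization.

**Theorem 5.2.** *Fix $D$ and $G$ as in Assumption 4.1, and let the shocks be independent with a fixed common density as in Definition 2.1. Then*
$$\lim_{n\to\infty}\ \inf_{\varphi_1,\dots,\varphi_n}\mathbb P(\text{an equilibrium exists})=1$$
*if and only if the demand is integrable. The infimum is over all costs satisfying* (B1).

## 6. Final Remark

In large markets with smooth demand, bounded production and smoothly perturbed unit costs, integrability of demand is exactly the condition under which exact Nash–Cournot equilibria exist with high probability for all costs. Under this condition an equilibrium is obtained from a non-convex mixed variational inequality whose solvability is proved rather than assumed.

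The bounds are informative only for very large $n$, and we have not optimized the constants. The exponent $1/4$ is optimal in Theorem 3.5, but we do not know whether it is optimal in Theorem 4.3. The degree of the polynomial in Theorem 4.3(b) grows with $d$. Finally, the analysis allows every inertial factor $\theta\in[0,1]$, but it does not show that inertia accelerates the method.
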